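\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\mathbb{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\vc}{\mathfrak v}
\newcommand{\fc}{\mathfrak f}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\begin{frontmatter}

\title{Discrete vector potentials in logarithmic depth: a level-set formula for meshes in $\R^3$ with vanishing first Betti number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mc K$ be a simplicial complex with $N$ simplices, linearly embedded in $\R^3$ with given coordinates, whose first Betti number is zero.
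Every straight-sided tetrahedral mesh of a topological ball is of this kind, whether or not it is collapsible.
We show that the discrete curl of $\mc K$ can be inverted exactly with nearly linear work and logarithmic parallel depth.
The inverse is an integer matrix which, like the Fourier matrix, is a product of $O(\log N)$ matrices with $O(N)$ non-zero entries each.
It is applied with $O(N\log N)$ additions and subtractions in depth $O(\log N)$, and this depth is optimal.
It is constructed deterministically with $O(N\log^2N)$ work in depth $O(\log^2N)$.
No assumption is made on the shape of the elements.
The method replaces tree-cotree propagation, which can stall and can need $\Omega(N)$ rounds, by a closed formula built from spanning forests of the horizontal sections of the mesh.
The same costs hold for subcomplexes of $\mc K$ of any topology.
For a complex with first Betti number $\beta>0$ and no surrounding mesh, a solve takes $O(N\log N+\beta^2)$ operations in depth $O(\log N)$, after a set-up that needs $O(\beta N\log N+\beta^4)$ additional operations.
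For $\beta=0$ we also obtain a randomized solver for the 1-Laplacian with nearly linear work and polylogarithmic depth.
\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns the parallel complexity of recovering a vector field from its curl.
In the continuous setting there is a closed solution.
A compactly supported, divergence-free field on $\R^3$ is the curl of its Biot--Savart integral, and the values of this integral at different points can be computed independently.
We look for a discrete counterpart that is exact, is just as parallel, and has nearly linear total cost.

Let $\mc K$ be a mesh in $\R^3$ with $N$ simplices, and let $\mat C$ be its face-edge incidence matrix.
Given an array $\bm i$ of face values in the image of $\mat C$, we want an array $\bm h$ of edge values with
\begin{equation}
\mat C\bm h=\bm i.
\label{main}
\end{equation}
In electromagnetics, \eqref{main} is Amp\`ere's law for a current $\bm i$.
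It is solved to produce source fields and cohomology generators \cite{WF,ABGV,DS13}.
The transposed system asks for a 2-chain with a prescribed boundary \cite{ABGS}, and both systems are steps in fast solvers for the 1-Laplacian \cite{Cohen}.

The usual method is the spanning tree technique \cite{WF,DS10}.
One sets $\bm h$ to zero on a spanning tree and then repeatedly uses a face with a single unknown edge to determine that edge.
Pitassi, Ghiloni and Specogna \cite{PGS} proved that, on a triangulated ball, this process terminates for some tree exactly when the ball is collapsible.
Knotted balls need not be collapsible \cite{BL}.
The same authors proposed a recursive elimination that ran in linear time in all their tests.
Its proven worst-case bound is cubic, and they left a linear guarantee as an open problem.

Nearly linear bounds were proved by Cohen et al.\ \cite{Cohen} for complexes in $\R^3$ with a known collapsing sequence, and by Black et al.\ \cite{BMNW,BN} for their subcomplexes.
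A general embedded complex is handled there by enlarging it to a collapsible one, whose size may be quadratic.
Ding and Zhang \cite{DZ} solve 1-Laplacians without a collapsing sequence in time about $N^{8/5}$, for well-shaped meshes satisfying further geometric conditions.

Propagation along collapses has a second drawback, which remains when it terminates: information advances by one face per round.
Even on a convex mesh, every choice of tree may need $\Omega(N)$ rounds (Proposition~\ref{lower}).
The explicit formulas based on linking numbers \cite{ABGV,AV} are parallel, but evaluating them directly on all edges takes at least quadratic work in the worst case.
We know of no earlier exact method with nearly linear work and polylogarithmic depth, even for arbitrary meshes of a cube.

Our aim is to give such a method for all linearly embedded complexes with first Betti number $\beta=0$.
There are three contributions.

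The first is a closed formula for $\bm h$, proved in Section~\ref{levels}.
The horizontal sections of the mesh are graphs, and spanning forests of these graphs can be chosen so that they change only $O(N)$ times from bottom to top.
The formula has one term per change.
Each term is the indicator of a subtree, with a coefficient given by circulations around horizontal cycles.

The second, in Section~\ref{sides}, is a way to find all these circulations directly from $\bm i$.
The two sides of the faces fit together into closed surfaces, which are spheres when $\beta=0$.
After Amp\`ere's law is solved on these surfaces, each circulation is a sum over a subtree in the planar dual of a section.

The third, in Section~\ref{algo}, is the parallel evaluation.
The whole solution consists of three batches of sums over connected components, and each batch factors into $O(\log N)$ sparse matrices.
This gives the main result, Theorem~\ref{mainthm}: for $\beta=0$, a solve takes $O(N\log N)$ additions and subtractions in depth $O(\log N)$, after a deterministic set-up with $O(N\log^2N)$ work in depth $O(\log^2N)$.
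Theorem~\ref{betti} treats $\beta>0$, with additional work polynomial in $\beta$.

Several ingredients come from earlier work.
Dey \cite{Dey} swept embedded complexes by plane graphs to compute persistence and homology generators.
Spanning forests of level sets are used to compute Reeb graphs in \cite{DN,Parsa}.
Primal and dual trees of a changing embedded graph are studied in \cite{EITTWY,Epp03}, and our recursion over levels is Eppstein's offline technique \cite{Epp94}.
Doing the topological work on the boundary surface first is also the starting point of \cite{DS13}.

Section~\ref{conseq} shows that the depth is optimal and treats subdomains, polyhedral meshes and 1-Laplacians.
Section~\ref{concl} lists what remains open.

\section{Notation}
\label{notation}
Throughout, $\mc K$ is a finite simplicial complex, linearly embedded in $\R^3$ and given with its vertex coordinates.
It need not be a manifold or be connected.
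It has $N$ simplices, among them $\vc$ vertices and $\fc$ triangles, which we call \emph{faces}.
Its first Betti number is $\beta$.
Only the 2-skeleton $\mc K^{(2)}$ is used, and it has the same first Betti number.

We choose the vertical direction so that the vertices have distinct heights.
The direction $(\theta^2,\theta,1)$, with $\theta>0$ a symbolic infinitesimal, will do.
We name the vertices $1,\dots,\vc$ from bottom to top and orient every simplex by this order.
Other orientations only change the signs of rows and columns of $\mat C$.
For a face $f=[a,b,c]$, always written with $a<b<c$, we have
\begin{equation}
(\mat C\bm h)_f=h_{[a,b]}+h_{[b,c]}-h_{[a,c]}.
\label{curl}
\end{equation}
The edge-vertex incidence matrix is $\mat G$, and $\bm 1_H$ is the indicator array of a set $H$.
We call $\bm i$ \emph{admissible} if it lies in $\im\mat C$.
On a mesh of a ball, this means that its discrete divergence vanishes.
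A matrix $\mat P$ solves \eqref{main} for every admissible $\bm i$ exactly when $\mat C\mat P\mat C=\mat C$.

Parallel algorithms run on a concurrent-read, exclusive-write PRAM.
\emph{Work} is the number of operations and \emph{depth} is the parallel time.
Arithmetic operations have unit cost, and so do sign tests of bounded-degree polynomials in the coordinates.
We use the following facts.
On inputs of size $m$, prefix sums, sorting \cite{Cole}, connected components and minimum spanning forests \cite{CHL} can be computed deterministically with $O(m\log m)$ work in depth $O(\log m)$.

A \emph{circuit} is a fixed sequence of two-term additions, subtractions and sign changes.
Its depth is the length of the longest chain of dependent operations.

\section{Level graphs}
\label{levels}

\subsection{Informal introduction}
Think of a horizontal plane that rises through the mesh while we assign values to the edges it meets.
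We want Amp\`ere's law to hold on every face that has been left behind.
On the faces that the plane still cuts, some residual current remains.
These faces are the arcs of a graph, and changing $\bm h$ on the cut edges changes the residual by a gradient on this graph.
Hence we can keep the residual equal to zero on a spanning forest.
Its other values are then circulations around horizontal cycles.

If the correct circulations are known in advance, the residual is known at every level, and no level has to wait for the previous one.
Moreover, there is something to do only where the forest changes.

\subsection{Level graphs and their spanning forests}
The \emph{levels} are the numbers $t\in\{1,\frac32,2,\dots,\vc\}$.
The plane of an integer level $v$ is the horizontal plane through the vertex $v$.
The plane of $v+\frac12$ lies halfway between those of $v$ and $v+1$.
An edge $[a,b]$ \emph{crosses} $t$ if $a<t<b$, and a face $[a,b,c]$ crosses $t$ if $a<t<c$.

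\begin{definition}[Level graph]
The nodes of the directed graph $\Gamma_t$ are the edges crossing $t$ and, if $t$ is an integer, the vertex $t$.
Each face $f=[a,b,c]$ crossing $t$ is an arc, with
\[
\tail f=[a,c],\qquad
\head f=\begin{cases}[a,b]&\text{if }t<b,\\ b&\text{if }t=b,\\ [b,c]&\text{if }t>b.\end{cases}
\]
\end{definition}

Thus $\Gamma_t$ is the section of $\mc K^{(2)}$ by the plane of $t$, and it is a straight-line plane graph.
Let $\bm u$ be supported on the edges crossing $t$.
We view it as a function on the nodes of $\Gamma_t$, with value zero at the vertex node if there is one.
By \eqref{curl},
\begin{equation}
(\mat C\bm u)_f=\begin{cases}u_{\head f}-u_{\tail f}&\text{if $f$ crosses $t$},\\0&\text{otherwise.}\end{cases}
\label{grad}
\end{equation}

Over all levels, a face gives three arcs, one for each possible head.
Each of these $3\fc$ arcs has fixed ends and is present on an interval of levels.
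Give them distinct keys in any way, and let $F_t$ be the minimum spanning forest of $\Gamma_t$.
We write $f\in F_t$ if the arc of $f$ at level $t$ is in this forest.
A \emph{run} is an arc together with a maximal interval of consecutive levels on which it belongs to $F_t$.

\begin{lemma}
\label{runs}
There are at most $6\fc$ runs.
\end{lemma}
\begin{proof}
The graph $\Gamma_1$ has no arcs, and we pass through all the $\Gamma_t$ by $3\fc$ insertions and $3\fc$ deletions of arcs.
An insertion can bring only the inserted arc into the minimum spanning forest.
A deletion can bring in only one arc, which replaces the deleted one.
Every run starts with one of these entries.
\end{proof}

\begin{definition}[Exceptional pair]
A pair $(t,f)$ is \emph{exceptional} if $t$ is not an integer and is the first or last level of a run of an arc of $f$.
The set of exceptional pairs is $\mc X$.
\end{definition}

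By Lemma~\ref{runs}, $|\mc X|\le12\fc$.
For a non-integer level $t$ and $f\in F_t$, let $H(t,f)$ be the node set of the component of $F_t-f$ that contains $\head f$.
It is a set of edges crossing $t$.

\subsection{A formula for the potential}
Fix an admissible $\bm i$ and a solution $\bm h^*$ of \eqref{main}.
This solution appears only in the proofs.

Let $v$ be an integer level.
For a face $g=[a,b,c]$ crossing $v$, put
\begin{equation}
\omega_v(g)=\begin{cases}h^*_{[b,c]}&\text{if }v\le b,\\0&\text{if }v>b.\end{cases}
\label{omega}
\end{equation}
If $f$ is an arc of $\Gamma_v$ outside $F_v$, let $z_{v,f}$ be its fundamental cycle.
This is the unique 1-cycle of $\Gamma_v$ supported on $F_v\cup\{f\}$ with coefficient $1$ on $f$.
The \emph{residual} $\bm r_v$ is the face array whose value on $f=[a,b,c]$ is
\begin{equation}
r_v(f)=\begin{cases}
i_f&\text{if }v\le a,\\
0&\text{if }v\ge c\text{ or }f\in F_v,\\
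\sum_g z_{v,f}(g)\,\omega_v(g)&\text{otherwise.}
\end{cases}
\label{residual}
\end{equation}
We call the values in the last line \emph{level circulations}.
Note that $\bm r_1=\bm i$ and $\bm r_{\vc}=\bm0$.

\begin{lemma}
\label{step}
For $1\le v<\vc$ we have $\bm r_v-\bm r_{v+1}=\mat C\bm u$, where $\bm u$ is supported on the edges crossing $v+\frac12$.
\end{lemma}
\begin{proof}
Let $\bm h^*_v$ agree with $\bm h^*$ on the edges whose lower vertex is at least $v$, and vanish on the others.
On a face $f=[a,b,c]$, the array $\mat C\bm h^*_v$ equals $i_f$ if $v\le a$, equals $\omega_v(f)$ if $f$ crosses $v$, and vanishes if $v\ge c$.

Since $F_v$ is a forest, there is a function $\bm\psi_v$ on the nodes of $\Gamma_v$ that vanishes at the node $v$ and whose difference along every $g\in F_v$ is $\omega_v(g)$.
Extend it by zero to the edges that do not cross $v$.
The differences of $\bm\psi_v$ sum to zero around every cycle.
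So, on an arc $f\notin F_v$, the value $\omega_v(f)$ minus the difference of $\bm\psi_v$ is the sum of $\omega_v$ around $z_{v,f}$.
By \eqref{grad}, we obtain
\[
\bm r_v=\mat C(\bm h^*_v-\bm\psi_v).
\]
Take $\bm u=(\bm h^*_v-\bm h^*_{v+1})-\bm\psi_v+\bm\psi_{v+1}$.
An edge in its support has lower vertex $v$, or crosses $v$, or crosses $v+1$.
In each case it crosses $v+\frac12$.
\end{proof}

\begin{theorem}
\label{formula_thm}
A solution of \eqref{main} is
\begin{equation}
\bm h=\sum_{(t,f)\in\mc X}\bigl(r_{t-1/2}(f)-r_{t+1/2}(f)\bigr)\,\bm1_{H(t,f)}.
\label{formula}
\end{equation}
\end{theorem}
\begin{proof}
Let $t=v+\frac12$, let $\bm u$ be as in Lemma~\ref{step}, and put
\[
\bm u_t=\sum_{f\in F_t}\bigl(r_v(f)-r_{v+1}(f)\bigr)\,\bm1_{H(t,f)}.
\]
The function $\bm1_{H(t,f)}$ has difference $1$ along $f$ and difference $0$ along every other arc of $F_t$.
Hence $\bm u_t$ and $\bm u$ have the same differences along a spanning forest, and therefore along all arcs of $\Gamma_t$.
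By \eqref{grad}, $\mat C\bm u_t=\bm r_v-\bm r_{v+1}$.
Summing over $t$ gives $\mat C\sum_t\bm u_t=\bm r_1-\bm r_\vc=\bm i$.

If $f\in F_t$ and $(t,f)$ is not exceptional, then $f$ lies in both $F_v$ and $F_{v+1}$, so its coefficient in $\bm u_t$ is zero.
Thus $\sum_t\bm u_t$ is the array \eqref{formula}.
\end{proof}

\begin{example}[One tetrahedron]
For the tetrahedron $[1,2,3,4]$, every level graph with arcs is a cycle through the face $124$.
Give the arcs of this face the largest keys, so that each forest omits it.
The level circulations are $r_2(124)=h^*_{24}-h^*_{23}-h^*_{34}=-i_{234}$ and $r_3(124)=0$.
Formula \eqref{formula} reads
\[
\bm h=i_{123}\,\bm1_{\{12\}}+i_{134}\,\bm1_{\{12,13\}}+i_{234}\,\bm1_{\{13,14,23\}}.
\]
Its curl is correct on $123$, $134$ and $234$.
On $124$ it is $i_{123}+i_{134}-i_{234}$, which equals $i_{124}$ because $\bm i$ has zero divergence.
\end{example}

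\section{Level circulations and the complex of sides}
\label{sides}
The proof of Theorem~\ref{formula_thm} used only the order of the vertices.
We now use the embedding to express the level circulations in terms of $\bm i$.

\subsection{Sides, wedges and corners}
A \emph{side} is a pair $\sigma=(f,\epsilon)$, where $f$ is a face and $\epsilon=\pm1$.
We write $f_\sigma$ and $\epsilon_\sigma$ for its components.
If $f$ crosses $t$, the \emph{dart} of $\sigma$ in $\Gamma_t$ is the arc $f$, traversed forwards if $\epsilon=1$ and backwards otherwise.
The darts of $\sigma$ at different levels are parallel and point the same way.
So we can identify $\sigma$ with the geometric side of the triangle that lies on their right, as seen from above.

The arcs at a node of $\Gamma_t$ cut a small disc around it into sectors.
A dart entering the node has one sector on its right.
Its \emph{successor} is the dart that leaves the node with the same sector on its right.
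The successor map permutes the darts of $\Gamma_t$, and its cycles are the \emph{boundary walks}.

Suppose that $\sigma'$ succeeds $\sigma$ at a node that is an edge $e$ of $\mc K$.
Then it does so at every level crossed by $e$, because the sections near $e$ are translates of one another.
We call $(\sigma,\sigma')$ a \emph{wedge} at $e$.
For each edge $e$ of $f_\sigma$, the side $\sigma$ belongs to exactly one wedge at $e$, denoted by $w(\sigma,e)$.
It is the first member of that wedge if $\epsilon_\sigma\mat C_{f_\sigma,e}=1$, and the second member otherwise.

A \emph{corner} is a pair $(\sigma,x)$, where $x$ is a vertex of $f_\sigma$.
We take the equivalence relation generated by identifying $(\sigma,x)$ with $(\sigma',x)$ in two cases:
\begin{enumerate}
\item $(\sigma,\sigma')$ is a wedge at an edge containing $x$;
\item $\sigma'$ succeeds $\sigma$ at the vertex node $x$ of $\Gamma_x$.
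\end{enumerate}

\begin{definition}[Complex of sides]
The cell complex $\mc S$ has the classes of corners as vertices, the wedges as edges and the sides as triangles.
The wedge $w(\sigma,[x,y])$ runs from the class of $(\sigma,x)$ to the class of $(\sigma,y)$.
Each side is attached along its three wedges.
\end{definition}

For a mesh of a ball, $\mc S$ consists of one copy of the boundary of each tetrahedron and one copy of the boundary of the ball.

\begin{lemma}
\label{genus}
The first Betti number of $\mc S$ is at most $2\beta$.
\end{lemma}
\begin{proof}
Let $W$ be a regular neighbourhood of $\mc K^{(2)}$, made of a small ball around each vertex, a thinner cylinder around each edge and a still thinner slab around each face.
Let $W'$ be the closure of its complement in the 3-sphere.
The Mayer--Vietoris sequence gives $H_1(\partial W)\cong H_1(W)\oplus H_1(W')$.
By Alexander duality \cite{Hatcher}, both summands have rank $\beta$.
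So $\partial W$ has first Betti number $2\beta$.

The surface $\partial W$ is made of a disc for each side, a strip for each wedge, an annulus for each edge that lies in no face, and connected vertex pieces.
The vertex pieces at $x$ correspond to the components of the complement of $\mc K^{(2)}$ in a small sphere around $x$.
Crush each vertex piece to a point, and crush each strip or annulus to an edge.
Call the resulting cell complex $\widehat{\mc S}$.
Since the vertex pieces are connected, every closed edge path of $\widehat{\mc S}$ is the image of a loop in $\partial W$.
Hence $\widehat{\mc S}$ has first Betti number at most $2\beta$.

Equivalent corners touch the same vertex piece.
In case 1 they are joined by the end of a strip.
In case 2 they are joined by the arc of the small sphere that lies in their common horizontal sector, and this arc misses $\mc K^{(2)}$.
Thus $\widehat{\mc S}$ arises from $\mc S$ by identifying vertices and by adding vertices and edges.
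Under these operations 1-cycles remain 1-cycles and the 1-boundaries do not change.
So $H_1(\mc S)$ injects into $H_1(\widehat{\mc S})$.
\end{proof}

\subsection{Amp\`ere's law on the complex of sides}
For an array $\bm\eta$ of wedge values, consider the equations
\begin{equation}
\eta_{w(\sigma,[a,b])}+\eta_{w(\sigma,[b,c])}-\eta_{w(\sigma,[a,c])}=i_{[a,b,c]},
\label{side_eq}
\end{equation}
one for each side $\sigma$ of each face $[a,b,c]$.
One solution is the array $\bm\eta^*$ that equals $h^*_e$ on every wedge at $e$.
The solutions of the homogeneous system are the 1-cocycles of $\mc S$.
They include the coboundaries $\delta\varphi$ of the functions $\varphi$ on the classes of corners.

Unlike \eqref{main}, this system is a flow problem.
The \emph{side graph} has the sides as nodes, and each wedge $(\sigma,\sigma')$ is an arc from $\sigma$ to $\sigma'$.
After multiplication by $\epsilon_\sigma$, equation \eqref{side_eq} says that the net outflow at $\sigma$ is $\epsilon_\sigma i_{f_\sigma}$.

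Let $T^*$ be a spanning forest of the side graph.
Let $T$ be a spanning forest of the graph formed by the vertices of $\mc S$ and the wedges outside $T^*$.
Let $Y$ be the set of wedges in neither forest, as in the tree-cotree decomposition of a surface \cite{Epp03}.

For $\bm y\in\R^Y$ we define $\bm\eta(\bm i,\bm y)$ as follows.
It is zero on $T$ and equals $\bm y$ on $Y$.
Let $d_\tau$ be $\epsilon_\tau i_{f_\tau}$ minus the net outflow of $\bm y$ at the side $\tau$.
For $w=(\sigma,\sigma')\in T^*$, put
\begin{equation}
\eta_w=\sum_{\tau\in Q(w)}d_\tau,
\label{flow}
\end{equation}
where $Q(w)$ is the component of $\sigma$ in $T^*-w$.

\begin{lemma}
\label{cotree}
We have $|Y|\le2\beta$.
Moreover, there are $\bm y^*\in\R^Y$ and $\varphi$ such that $\bm\eta(\bm i,\bm y^*)=\bm\eta^*-\delta\varphi$.
\end{lemma}
\begin{proof}
Any values on the wedges outside $T^*$ extend uniquely to a flow with zero net outflow everywhere.
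So restriction to these wedges is an isomorphism from the 1-cocycles of $\mc S$ onto $\R^{T\cup Y}$.
It sends the coboundaries onto the gradients of a graph with spanning forest $T$, which form a space of dimension $|T|$.
Thus $|Y|$ is the first Betti number of $\mc S$, and Lemma~\ref{genus} applies.

Choose $\varphi$ with $\delta\varphi=\bm\eta^*$ on $T$.
Then $\bm\eta^*-\delta\varphi$ solves \eqref{side_eq} and vanishes on $T$.
Let $\bm y^*$ be its restriction to $Y$.
Adding its flow equations over $Q(w)$ shows that it satisfies \eqref{flow}.
\end{proof}

When $\beta=0$, the set $Y$ is empty and there is no unknown parameter.

\subsection{Computing the level circulations}
The \emph{dart graph} $\Delta_t$ has the darts of $\Gamma_t$ as nodes.
Each dart is linked to its successor, and the two darts of each arc outside $F_t$ are linked to each other.
Let $v$ be an integer level and let $f$ be an arc of $\Gamma_v$ outside $F_v$.
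Delete from $\Delta_v$ the link across $f$, and let $D(v,f)$ be the component of $(f,+1)$ in what remains.

Take $\bm\eta=\bm\eta(\bm i,\bm y^*)$.
For a side $\sigma$ of a face $[a,b,c]$ crossing $v$, put
\begin{equation}
\lambda_v(\sigma)=\begin{cases}\epsilon_\sigma\,\eta_{w(\sigma,[b,c])}&\text{if }v\le b,\\0&\text{if }v>b.\end{cases}
\label{lambda}
\end{equation}

\begin{lemma}
\label{circ_lemma}
The level circulations are
\begin{equation}
r_v(f)=\sum_{\sigma\in D(v,f)}\lambda_v(\sigma).
\label{circ}
\end{equation}
\end{lemma}
\begin{proof}
Write $D=D(v,f)$.
The cycle $z_{v,f}$ is a simple closed polygon in the plane of $v$, made of $f$ and arcs of $F_v$.
Mark a point just to the right of the middle of each dart.
If two darts are still linked after the deletion, their marks can be joined without meeting the polygon: we either follow a boundary walk or cross an arc outside $F_v\cup\{f\}$.
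By the Jordan curve theorem, the polygon separates the two marks of $f$.
Hence $(f,-1)\notin D$.

The set $D$ is a union of boundary walks, so $\sum_{\sigma\in D}\epsilon_\sigma f_\sigma$ is a 1-cycle of $\Gamma_v$.
Its coefficient is $1$ on $f$, and it is $0$ on every other arc outside $F_v$.
It is therefore $z_{v,f}$, and
\[
r_v(f)=\sum_{\sigma\in D}\epsilon_\sigma\,\omega_v(f_\sigma).
\]
It remains to show that $\epsilon_\sigma\omega_v(f_\sigma)-\lambda_v(\sigma)$ sums to zero along each boundary walk.

For a node $p$ of $\Gamma_v$, let $\bar p$ be its upper vertex if $p$ is an edge, and let $\bar p=v$ otherwise.
Let $f_\sigma=[a,b,c]$.
The tail of this arc has $\bar p=c$.
Its head has $\bar p=b$ if $v\le b$, and $\bar p=c$ if $v>b$.
By \eqref{omega}, \eqref{lambda} and Lemma~\ref{cotree}, the quantity $\epsilon_\sigma\omega_v(f_\sigma)-\lambda_v(\sigma)$ is $\epsilon_\sigma(\varphi(\sigma,c)-\varphi(\sigma,b))$ if $v\le b$, and is zero otherwise.
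In both cases, if the dart of $\sigma$ runs from $p$ to $q$, then
\[
\epsilon_\sigma\omega_v(f_\sigma)-\lambda_v(\sigma)=\varphi(\sigma,\bar p)-\varphi(\sigma,\bar q).
\]
If $\sigma'$ succeeds $\sigma$ at $q$, the corners $(\sigma,\bar q)$ and $(\sigma',\bar q)$ are equivalent.
This is case 1 when $q$ is an edge and case 2 when $q=v$.
So the sum along a boundary walk telescopes to zero.
\end{proof}

\section{Algorithm description}
\label{algo}
Equations \eqref{flow}, \eqref{circ} and \eqref{formula} each involve $O(N)$ components of graphs.
Their total size may be quadratic, so we cannot list them.
We first give procedures that avoid doing so, and then assemble the algorithm.

\subsection{Graphs that change with the level}
A \emph{timed graph} has a fixed set of nodes, and each of its links is present on an interval of levels.
Both procedures below use a complete binary tree of intervals, padded if necessary.
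For an interval $I$ of this tree, a link is \emph{long} if it is present throughout $I$.
It is \emph{short} if it is present on a non-empty proper part of $I$.
At each depth of the tree, a link is short for at most two intervals.

The first procedure is Eppstein's offline algorithm \cite{Epp94}, executed on all intervals of the same depth at once.

\begin{lemma}
\label{forest_lemma}
All runs can be computed with $O(N\log^2N)$ work in depth $O(\log^2N)$.
\end{lemma}
\begin{proof}
The $\Gamma_t$ form a timed graph with $3\fc$ links, in which a node is isolated at the levels where it is absent.
Recall that a link is in the minimum spanning forest exactly when its ends are not joined by links with smaller keys.

Each interval $I$ receives a graph with the following property.
For $t\in I$, its minimum spanning forest at level $t$, together with the links contracted at proper ancestors of $I$, is $F_t$.
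The root receives the whole timed graph.
Let $k$ be the number of short links of $I$.

First, delete the long links that are outside the minimum spanning forest of the long links alone.
They belong to no $F_t$ with $t\in I$.
The remaining long links form a forest $L$.
Second, compute a minimum spanning forest of $L$ and all the short links, treating the short links as if they had the smallest keys.
A link of $L$ selected here belongs to $F_t$ for every $t\in I$.
We report it together with $I$ and contract it.
This second forest has at least $|L|$ links, of which at most $k$ are short.
So at most $k$ long links survive.
We pass to each child the surviving links that are present somewhere in it, and drop isolated nodes.

Each child receives at most $2k$ links, so the graphs at one depth have total size $O(N)$.
They are processed together with $O(N\log N)$ work in depth $O(\log N)$.
At a leaf $k=0$, so every link of $F_t$ gets reported.
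Finally, we sort the $O(N\log N)$ reports and join adjacent intervals of the same link.
\end{proof}

A \emph{query} consists of a level $t$, a link $\ell$ present at $t$ and a node $x$.
Its answer is the component of $x$ in the graph at level $t$ with $\ell$ deleted.
The \emph{query matrix} of a list of queries has the indicators of the answers as its rows.
Applied to node weights, it returns their sums over these components.

We view a product of matrices as a layered network.
The rows of the factors are its \emph{gates} and the non-zero entries are its \emph{wires}.

\begin{lemma}
\label{sum_lemma}
Suppose that there are at most $m$ nodes, links and queries.
Then the query matrix is a product of $O(\log m)$ zero-one matrices, each with $O(m)$ rows, columns and non-zero entries.
Each gate is joined by at most one path to each input and to each output.
The factors are found with $O(m\log^2m)$ work in depth $O(\log^2m)$.
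\end{lemma}
\begin{proof}
Sort the queries by level and give each its own time slot.
Each link is then present on an interval of slots.
Remove the slot of each query from the interval of its link $\ell$, and treat the resulting pieces as separate links.
There are at most $2m$ links now, and every query asks for the component of a node in its own slot.

Build the tree of intervals on the slots.
An \emph{$I$-class} is a component of the graph formed by all nodes and all links that are long for $I$.
A \emph{terminal} of $I$ is an end of a link that is short for $I$, or the node of a query in $I$.
We create a gate for every $I$-class that contains a terminal of $I$.
It is to hold the total weight of that class.
There are $O(m)$ gates at each depth.
The gates of the root are sums of inputs, and the gates of the leaves answer the queries.

Let $J$ be a child of $I$.
Every terminal of $J$ is a terminal of $I$.
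A link that is long for $J$ is long or short for $I$.
So a $J$-class is either a single $I$-class, or a union of several $I$-classes connected by links that are short for $I$.
In both cases, if the $J$-class has a gate, then each of these $I$-classes has one, and we wire it to their gates.
A gate of $I$ feeds at most one gate of each child.
This gives $O(m)$ wires per layer and the statement on paths.

Given the gate of each terminal of $I$, the wires into $J$ come from one computation of connected components, on the gates of $I$ and the short links of $I$ that are long for $J$.
These graphs have total size $O(m)$ at each depth, which gives the stated cost.
\end{proof}

A gate may have many incoming wires.
Adding them along a balanced tree would give total depth $O(\log^2N)$.
The following standard weighting \cite{Gol,HKP} removes one logarithm.

\begin{lemma}
\label{balance}
Consider a product of $O(\log N)$ matrices, each with $O(N)$ rows, columns and non-zero entries, the latter all equal to $\pm1$.
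Suppose that each gate is reached by $N^{O(1)}$ paths from the inputs.
Then the product has a circuit of size $O(N\log N)$ and depth $O(\log N)$, which is found with $O(N\log^2N)$ work in depth $O(\log^2N)$.
\end{lemma}
\begin{proof}
Drop the gates reached by no path, since their value is zero.
Suppose that the operands of a gate are ready at times $s_1\ge\dots\ge s_k$.
Lay intervals of lengths $2^{s_1},\dots,2^{s_k}$ side by side, starting at $0$.
Each of them is a dyadic interval.
After one step for the signs, add the operands along the binary tree of dyadic intervals.
This takes $k-1$ additions, and the sum is ready at a time
\[
s\le1+\Bigl\lceil\log_2\sum_j2^{s_j}\Bigr\rceil,\qquad\text{so that}\qquad 2^s\le4\sum_j2^{s_j}.
\]
By induction, a gate in layer $l$ that is reached by $p$ paths has $2^s\le4^lp$.
Hence $s=O(\log N)$.

Each addition corresponds to a common end of two consecutive intervals and finds its operands by binary search.
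So one layer is built by sorting, prefix sums and $O(N)$ binary searches.
\end{proof}

\subsection{Parallel algorithm}
Algorithm~\ref{alg} collects the steps.
The set-up depends only on the mesh.

\begin{algorithm}[H]
\caption{Vector potential from the level graphs}
\label{alg}
\begin{algorithmic}[1]
\Procedure{SetUp}{$\mc K$}
\State sort the vertices by height and find the successors by angular sorting
\State compute $T^*$, $T$ and $Y$
\State compute the runs and the set $\mc X$ by Lemma~\ref{forest_lemma}
\State factor the sums \eqref{flow}, \eqref{circ} and \eqref{formula} by Lemma~\ref{sum_lemma}
\EndProcedure
\Procedure{Potential}{$\bm i,\bm y$}\Comment{$\bm y$ is empty if $\beta=0$}
\State compute $\bm\eta=\bm\eta(\bm i,\bm y)$ by \eqref{flow}
\State compute $r_{t\pm1/2}(f)$ for all $(t,f)\in\mc X$ by \eqref{residual} and \eqref{circ}
\State \textbf{return} the array $\bm h$ given by \eqref{formula}
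\EndProcedure
\end{algorithmic}
\end{algorithm}

The output is a linear function of the input, which we write as $\mat P\bm i+\mat Q\bm y$.
By Theorem~\ref{formula_thm} and Lemmas~\ref{cotree} and~\ref{circ_lemma},
\begin{equation}
\text{for each admissible $\bm i$ there is $\bm y^*\in\R^Y$ with }\ \mat C(\mat P\bm i+\mat Q\bm y^*)=\bm i.
\label{correct}
\end{equation}

\begin{theorem}
\label{mainthm}
Let $\mc K$ be a simplicial complex with $N$ simplices, linearly embedded in $\R^3$ with given coordinates, and with first Betti number zero.
Then the integer matrix $\mat P$ satisfies $\mat C\mat P\mat C=\mat C$ and has the following properties.
\begin{enumerate}
\item It is a product of $O(\log N)$ matrices, each with $O(N)$ non-zero entries, all equal to $\pm1$. Its own entries are $O(N^2)$ in absolute value.
\item Both $\mat P$ and $\mat P^T$ have circuits of size $O(N\log N)$ and depth $O(\log N)$.
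\item The factors and the circuits are constructed deterministically with $O(N\log^2N)$ work in depth $O(\log^2N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{cotree} the set $Y$ is empty, so \eqref{correct} gives $\mat C\mat P\mat C=\mat C$.
We check that each of the three sums is covered by Lemma~\ref{sum_lemma} with $m=O(N)$.

For \eqref{flow}, use the forest $T^*$, a single level and one query for each $w\in T^*$.

For \eqref{circ}, use the sides as nodes, with weight zero.
For each side $\sigma$ of $[a,b,c]$, add a node of weight $\epsilon_\sigma\eta_{w(\sigma,[b,c])}$, linked to $\sigma$ at the levels $a<t\le b$.
A wedge at $[x,y]$ is a link at the levels $x<t<y$.
A dart and its successor at the vertex node $x$ are linked at level $x$ only.
The two sides of $f$ are linked on each maximal interval of levels that $f$ crosses without being in $F_t$.
By Lemma~\ref{runs} there are at most $7\fc$ such intervals in all.
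At level $v$, this timed graph is $\Delta_v$ with the weights \eqref{lambda} attached, together with isolated nodes.
At most $2|\mc X|$ level circulations are needed, and each is one query.

For \eqref{formula}, use the edges and vertices of $\mc K$ as nodes and the runs as links.
Each $H(t,f)$ is the answer to one query, and \eqref{formula} applies the transpose of the query matrix to the coefficients.

Between these three stages we only copy values, change signs and form the $|\mc X|$ differences.
The input is carried through the layers by identity blocks.
This gives the factorization.
In \eqref{flow} each $i_f$ has coefficient $0$ or $\pm1$, since the two sides of $f$ have opposite signs.
The sum \eqref{circ} has at most $2\fc$ terms, and \eqref{formula} has at most $12\fc$ differences.
So the entries of $\mat P$ are at most $48\fc^2$ in absolute value.

There is a bounded number of stages, each with $O(N)$ inputs and outputs.
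By the statement on paths in Lemma~\ref{sum_lemma}, every gate has $N^{O(1)}$ paths from the inputs and $N^{O(1)}$ paths to the outputs.
So Lemma~\ref{balance} applies to the product and to its transpose.
The remaining set-up steps are sorting, connected components and spanning forests on inputs of size $O(N)$.
\end{proof}

Since $\mat C\mat P\mat C=\mat C$ is an identity of integer matrices, the same circuit works for currents with values in any abelian group.
By transposition, $\mat P^T$ sends every 1-boundary to a 2-chain that it bounds.

\subsection{The case where the first Betti number is not zero}
The bounds on circuits and set-up in the last proof did not use $\beta=0$.
They hold for the map $(\bm i,\bm y)\mapsto\mat P\bm i+\mat Q\bm y$ and for its transpose.
It remains to find a suitable $\bm y$, which has at most $2\beta$ entries.
Here we also allow multiplications and divisions.

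\begin{theorem}
\label{betti}
Let $\mc K$ be any simplicial complex with $N$ simplices, linearly embedded in $\R^3$ with given coordinates, and let $\beta$ be its first Betti number.
After a deterministic set-up with $O(N\log^2N+\beta N\log N+\beta^4)$ arithmetic operations in depth $O(\log^2N)$, system \eqref{main} is solved exactly for each admissible real $\bm i$ with $O(N\log N+\beta^2)$ arithmetic operations in depth $O(\log N)$.
\end{theorem}
\begin{proof}
Put $\mat M=\mat C\mat Q$ and $\bm g=\bm i-\mat C\mat P\bm i$.
By \eqref{correct}, $\bm g=\mat M\bm y^*$, and any solution of $\mat M\bm y=\bm g$ yields a potential $\mat P\bm i+\mat Q\bm y$.

In the set-up, compute $\mat A=\mat M^T\mat M$ by applying the circuits to the $|Y|$ unit vectors in parallel.
Then compute the powers of $\mat A$ up to order $|Y|$ and its characteristic polynomial.
By Csanky's method \cite{Csanky}, this takes $O(\beta^4)$ operations in depth $O(\log^2N)$.
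Up to a non-zero constant, the polynomial has the form $x^k(1-x\,q(x))$.
As $\mat A$ is diagonalizable, $\mat A\,q(\mat A)\,\mat A=\mat A$.
We store $q(\mat A)$.

Given $\bm i$, take $\bm y=q(\mat A)\mat M^T\bm g$.
Then $\mat A\bm y=\mat A\,q(\mat A)\,\mat A\bm y^*=\mat A\bm y^*$.
Since $\ker\mat A=\ker\mat M$, we get $\mat M\bm y=\bm g$.
The cost is a bounded number of circuit evaluations and one product with $q(\mat A)$.
\end{proof}

\section{Optimality and applications}
\label{conseq}

\subsection{Lower bounds on the depth}
In one \emph{round} of the spanning tree technique we allow every face with a single unknown edge to be used at once.

\begin{proposition}
\label{lower}
There are arbitrarily large tetrahedral meshes of a convex prism on which every circuit solving \eqref{main} has depth $\Omega(\log N)$.
On the same meshes, the spanning tree technique needs $\Omega(N)$ rounds for every tree with which it terminates.
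\end{proposition}
\begin{proof}
Take $k$ concentric homothetic triangles in a plane, numbered outwards, and cut each ring between consecutive ones into six triangles.
This triangulates the largest one with $m=6k-5$ triangles.
Take the product with an interval.
Cut each small prism into three tetrahedra, compatibly, using a fixed order of the vertices.
Then $N=\Theta(k)$.

Each small prism carries a unit current that enters through its bottom and leaves through its top.
These $m$ currents are admissible and have disjoint supports.
For each of them, any potential has circulation $\pm1$ around the three outer edges of the bottom of the mesh.
So the three corresponding outputs of a circuit depend on at least $m$ inputs in all, and the depth is at least $\log_2(m/3)$.

Now take the current in the innermost prism.
The vertices of a face lie over at most two consecutive triangles of the nested family.
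By induction, after $j$ rounds all non-zero values lie on edges with both ends over the first $j$ of them.
Hence at least $k$ rounds are needed.
\end{proof}

\subsection{Subdomains and polyhedral meshes}
In applications one often meshes a whole box and solves \eqref{main} on one material region, which may have many handles.
In that situation the dependence on $\beta$ disappears.

Call the components of the side graph \emph{shells}.
The \emph{shell graph} has the shells as nodes, and each face $f$ is an arc from the shell of $(f,+1)$ to the shell of $(f,-1)$.
Let $\mat B$ be its incidence matrix.
The row of a shell is the 2-chain $\sum\epsilon_\sigma f_\sigma$ over its sides.
This is a 2-cycle, because the two members of a wedge contribute opposite signs to its edge.
By Alexander duality, the 2-cycles of $\mc K^{(2)}$ are spanned by the boundaries of the components of its complement.
Each such boundary is the sum of the shells that face the component.
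So the rows of $\mat B$ span $\ker\mat C^T$, that is,
\begin{equation}
\im\mat C=\ker\mat B.
\label{shell}
\end{equation}

\begin{corollary}
Let $\mc K$ be as in Theorem~\ref{mainthm}, with $N$ simplices, and let $\mc L$ be any subcomplex.
Then \eqref{main} on $\mc L$ is solved by a circuit of size $O(N\log N)$ and depth $O(\log N)$, constructed with $O(N\log^2N)$ work in depth $O(\log^2N)$.
\end{corollary}
\begin{proof}
An admissible current on $\mc L$ has an admissible extension to $\mc K$: extend one of its potentials by zero and take the curl.
By \eqref{shell}, finding an extension means finding a flow with prescribed net outflows on the arcs of the shell graph that are not faces of $\mc L$.
Since such a flow exists, there is one on a spanning forest of these arcs, given by sums as in \eqref{flow}.
This adds one stage covered by Lemma~\ref{sum_lemma}.
Apply $\mat P$ to the extension and restrict the result to $\mc L$.
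\end{proof}

Meshes whose cells are polyhedral balls with plane polygonal faces are covered as well, with $N$ counting the cells of all dimensions and the edge-face incidences.
Triangulate the polygons, which takes $O(N\log N)$ work in depth $O(\log N)$ \cite{Goodrich}.
The volumes need not be subdivided.
Put the current of each polygon on one of its triangles and zero on the others.
The new current is admissible, because a potential on the boundary of a polygon extends to its diagonals by cutting off one triangle at a time.
A potential for the new current restricts to a potential for the original one.

\subsection{The 1-Laplacian}
Cohen et al.\ \cite{Cohen} reduce the 1-Laplacian $\mat L_1=\mat C^T\mat C+\mat G\mat G^T$ to graph Laplacians and an inverse of the curl.
Theorem~\ref{mainthm} makes this reduction parallel.

We use the solver of Peng and Spielman \cite{PS} in the following form.
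The pseudoinverse of the Laplacian of an unweighted multigraph of size $m$ can be applied with relative error $\varepsilon\le\frac12$, with high probability, using $m\log^{O(1)}m\,\log(1/\varepsilon)$ work and $\log^{O(1)}m\,\log(1/\varepsilon)$ depth.
The non-zero eigenvalues of such a Laplacian lie between $m^{-O(1)}$ and $O(m)$, so the error may be measured in the Euclidean norm.

\begin{corollary}
Let $\mc K$ be as in Theorem~\ref{mainthm} and let $0<\varepsilon\le\frac12$.
A randomized algorithm computes $\mat L_1^{-1}\bm b$ with relative error $\varepsilon$, with high probability, using $N\log^{O(1)}N\,\log(1/\varepsilon)$ work and $\log^{O(1)}N\,\log(1/\varepsilon)$ depth.
\end{corollary}
\begin{proof}
The matrices $\mat G^T\mat G$ and $\mat B\mat B^T$ are graph Laplacians.
Since $\beta=0$, we have $\ker\mat C=\im\mat G$.
Together with \eqref{shell}, this shows that the orthogonal projections onto $(\ker\mat C)^\perp$ and $\im\mat C$ are
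\[
\Pi=\mat I-\mat G(\mat G^T\mat G)^+\mat G^T,\qquad \Pi'=\mat I-\mat B^T(\mat B\mat B^T)^+\mat B.
\]
From $\mat C\mat P\mat C=\mat C$ we get $\mat C^+=\mat C^+\mat C\mat P\mat C\mat C^+=\Pi\,\mat P\,\Pi'$.
The two summands of $\mat L_1$ have orthogonal and complementary images, so
\[
\mat L_1^{-1}=\Pi\,\mat P\,\Pi'\,\mat P^T\,\Pi+\mat G\bigl((\mat G^T\mat G)^+\bigr)^2\mat G^T.
\]
All factors here have norm $N^{O(1)}$, and so does $\mat L_1$.
It is therefore enough to carry out the five graph Laplacian solves with relative error $\varepsilon N^{-O(1)}$.
\end{proof}

\section{Conclusions}
\label{concl}
On every linearly embedded complex in $\R^3$ with vanishing first Betti number, a discrete vector potential is given by three successive batches of sums over components of graphs.
No step can stall, and collapsibility plays no role.
In particular, straight-sided meshes of the thick Bing's house and of Furch's knotted balls, the test cases of \cite{PGS}, obey the same bounds as a mesh of a cube.

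The depth of a solve is optimal, but its work exceeds the linear bound asked for in \cite{PGS} by a logarithmic factor, and the set-up by two such factors.
We do not know whether linear work and logarithmic depth can be achieved together.
We also do not know whether the terms in $\beta$ in Theorem~\ref{betti} can be removed.
Finally, the method uses the vertex coordinates, so it does not apply to abstract triangulations.
We have not implemented it, and its practical performance remains to be measured.

\end{document}
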